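\documentclass[english]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{babel}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\opX}{\mathsf{X}}
\newcommand{\opY}{\mathsf{Y}}
\newcommand{\opG}{\mathsf{G}}
\newcommand{\opU}{\mathbin{\mathsf{U}}}
\newcommand{\opS}{\mathbin{\mathsf{S}}}

\begin{document}
\title{ocLTL by Pruning: A Short Proof of a Corrected Equirealizability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asor translates LTL+P with bounded lookback over a countable $\omega$-categorical structure into propositional LTL+P, and states that the two formulas are equirealizable. As printed, the statement is false. We make two local corrections to the translation and give a short proof of the corrected theorem, directly for any number of streams and any lookback. The proof labels the tree of a program by complete types and deletes siblings with repeated labels. What remains is the propositional strategy.
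\end{abstract}

\section{Introduction}

Temporal problems over infinite data are often solved by replacing the data with finitely many symbols \cite{DD07,KL19,BP22,RS23}. Asor \cite{Asor26} does this for LTL with past operators and bounded lookback over any countable $\omega$-categorical structure, taking complete types as the symbols. His main result, Theorem~10 there, says that a specification $\varphi$ is realizable iff its propositional translation is. Taken literally it fails, for two reasons: the propositional system can often falsify its own assumption, and the translation mishandles the initial steps. Section~\ref{sec:corr} gives counterexamples. We repair each defect by adding a conjunct, and prove the resulting theorem with no added hypothesis.

The argument in \cite{Asor26} brings formulas into a normal form using auxiliary streams and product structures, extends types using automorphisms, and then runs two simulations, checking four constraints in each. Ours needs one fact, that a projection of a type is a type, and one operation, pruning a tree. It uses no normal form and no automorphisms, and unlike the related proofs in \cite{BP22,RS23}, no automata or positional strategies.

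\section{Preliminaries}

Let $\M$ be a countable $\omega$-categorical structure with domain $M$. \emph{Definable} means first-order definable without parameters. The proof of equirealizability quotes only the following result.

\begin{thm}[Ryll-Nardzewski, Engeler, Svenonius {\cite[Theorem 7.3.1]{Hodges93}}]
For every $k$, only finitely many subsets of $M^{k}$ are definable.
\end{thm}

\begin{rem}\label{rem:types}
These subsets form a finite Boolean algebra. We call its minimal nonempty members \emph{types}, identifying a complete type with the set of tuples that realize it. Each tuple $a$ lies in exactly one type $\tp(a)$. The set defined by a formula $\delta$ is a union of types, and we write $\iota(\delta)$ for the set of these types.
\end{rem}

\begin{defn}[Restriction]
If $p$ is a type and $z$ is a list of some of its coordinates, then $p|_{z}$ is the image of $p$ under the projection to $z$.
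\end{defn}

\begin{prop}[Projection]\label{prop:proj}
Every restriction of a type is a type. Hence, if $a$ gives values to the coordinates $z$ and $b$ ranges over all values of the other coordinates, then
\begin{equation}\label{eq:proj}
\{\tp(a,b): b\}=\{p: p|_{z}=\tp(a)\}.
\end{equation}
\end{prop}

\begin{proof}
The set $p|_{z}$ is definable and nonempty, so it contains a type $r$. The tuples of $p$ that project into $r$ form a nonempty definable set, which by minimality is all of $p$. So $p|_{z}=r$. Both sides of \eqref{eq:proj} therefore consist of the types $p$ with $a\in p|_{z}$.
\end{proof}

\section{$\mathsf{ocLTL}(\M)$}

We recall the setting of \cite{Asor26}. Fix a number of streams $s\geq1$ and a lookback $\ell\geq0$. At each time $t\in\mathbb{N}$ the environment supplies $x_{t}\in M^{s}$, and a \emph{program} replies with $y_{t}\in M^{s}$, a function of $x_{0},\dots,x_{t}$. The sequence of pairs $(x_{t},y_{t})$ is a \emph{trace}.

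\subsection{Syntax and Semantics}

\begin{defn}
A \emph{data formula} $\delta$ is a first-order formula in the language of $\M$ with free variables among $x^{i}_{-j},y^{i}_{-j}$, where $1\leq i\leq s$ and $0\leq j\leq\ell$. It is false at times $t<\ell$. At time $t\geq\ell$ it is evaluated in $\M$, with $x^{i}_{-j}$ and $y^{i}_{-j}$ denoting the $i$th entries of $x_{t-j}$ and $y_{t-j}$. Specifications are generated by
\[
\varphi\Coloneqq\delta\mid\neg\varphi\mid\varphi\wedge\varphi\mid\opX\varphi\mid\varphi\opU\varphi\mid\opY\varphi\mid\varphi\opS\varphi .
\]
The operators next, until, yesterday and since, and the derived operator $\opG$ (always), have their usual meaning. In particular $\opY\varphi$ is false at time $0$. A program \emph{realizes} $\varphi$ if all its traces satisfy $\varphi$ at time $0$.
\end{defn}

Propositional realizability is defined in the same way, with truth assignments in place of tuples.

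\subsection{Three Tuples}

Let $x$ and $y$ list the input and output variables with $j=0$, and let the \emph{memory} $m$ list the variables with $j\geq1$. Lowering each $j$ in $m$ by one gives a sublist $m^{+}$ of $(m,x,y)$, which holds the next memory. One may drop from $m$ variables that do not occur in $\varphi$, provided $m^{+}$ remains a sublist of $(m,x,y)$. The three-variable form of \cite{Asor26} is the case $s=\ell=1$, $m=y^{1}_{-1}$, $m^{+}=y$.

A \emph{run} is a sequence of tuples over $M$,
\[
(m_{0},x_{0}),\ (m_{0},x_{0},y_{0}),\ (m_{1},x_{1}),\ (m_{1},x_{1},y_{1}),\ \dots,
\]
in which $m_{t+1}$ is the $m^{+}$ part of $(m_{t},x_{t},y_{t})$. Thus a run is a trace together with an arbitrary initial memory $m_{0}$, and for $t\geq\ell$ the tuple $m_{t}$ holds the actual past values. A run satisfies $\varphi$ when its trace does.

\section{Realizability}

Let $\sigma$ range over the types of $(m,x)$, called \emph{input letters}, and $\tau$ over the types of $(m,x,y)$, called \emph{output letters}. Take a propositional input $P_{\sigma}$ for each $\sigma$ and a propositional output $Q_{\tau}$ for each $\tau$. The translation below is Asor's, except for the two underlined conjuncts.
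\begin{enumerate}
\item $\varphi^{*}$ is $\varphi$ with every data formula $\delta$ replaced by $\underline{\opY^{\ell}\top}\wedge\bigvee_{\tau\in\iota(\delta)}Q_{\tau}$.
\item $\Phi_{I}$ says that exactly one $P_{\sigma}$ is true, and $\Phi_{O}$ that exactly one $Q_{\tau}$ is true.
\item Adjacent letters must agree where they overlap:
\[
\Psi_{O}\coloneqq\bigwedge_{\tau}\bigl(Q_{\tau}\to P_{\tau|_{m,x}}\bigr),\qquad
\Psi_{I}\coloneqq\bigwedge_{\tau}\Bigl(Q_{\tau}\to\opX\bigvee_{\sigma:\ \sigma|_{m}=\tau|_{m^{+}}}P_{\sigma}\Bigr).
\]
\item Finally,
\begin{equation}\label{eq:hat}
\hat{\varphi}\coloneqq\underline{\opG\Phi_{O}}\wedge\Bigl(\opG(\Psi_{I}\wedge\Phi_{I})\to\bigl(\varphi^{*}\wedge\opG(\Psi_{O}\wedge\Phi_{O})\bigr)\Bigr).
\end{equation}
\end{enumerate}

We read a word $\sigma_{0}\tau_{0}\sigma_{1}\tau_{1}\cdots$ as making just $P_{\sigma_{t}}$ and $Q_{\tau_{t}}$ true at time $t$. It is \emph{legal} if $\tau_{t}|_{m,x}=\sigma_{t}$ and $\sigma_{t+1}|_{m}=\tau_{t}|_{m^{+}}$ throughout, as $\Psi_{O}$ and $\Psi_{I}$ demand. A \emph{winning strategy} answers legal input letters with legal output letters so that every resulting infinite word satisfies $\varphi^{*}$.

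\begin{thm}[Equirealizability]\label{thm:main}
For every countable $\omega$-categorical $\M$ and all $s,\ell$, a specification $\varphi$ is realizable over $\M$ iff the corrected translation $\hat{\varphi}$ in \eqref{eq:hat} is realizable.
\end{thm}

\begin{proof}
Arrange the finite prefixes of runs in a tree, and label each node other than the root by the type of its last tuple. Each tuple of a run consists of a prescribed part of the preceding tuple, if there is one, followed by arbitrary values. So \eqref{eq:proj} says:
\begin{quote}
$(\dagger)$ The labels on the children of a node are exactly the letters that legally continue the word read down to that node.
\end{quote}
A branch satisfies $\varphi$ iff its word satisfies $\varphi^{*}$, because $\delta$ and its replacement are both false before time $\ell$ and agree from then on by Remark~\ref{rem:types}. We show that each side of the theorem holds iff a winning strategy exists.

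Given a program that realizes $\varphi$, take the subtree of its runs, allowing every $m_{0}$. Going down from the root, keep only one of any siblings that share a label. By $(\dagger)$, the pruned tree offers each legal input letter exactly once at each turn of the environment, and follows it by exactly one legal output letter. It is therefore the tree of a strategy, which wins because its branches are runs of the program. Conversely, given a winning strategy, fix $m_{0}$ and let the program move to a child whose label is the strategy's answer to the word read so far. By $(\dagger)$ that word is legal and such a child exists, so the program realizes $\varphi$.

A winning strategy realizes $\hat{\varphi}$ if we let it output a fixed letter forever once the input is not a single legal letter, since the assumption in \eqref{eq:hat} has then failed. Conversely, a realization of $\hat{\varphi}$ always outputs a single letter, by $\opG\Phi_{O}$. Every output letter labels some node, so by $(\dagger)$ it has a legal successor. The environment can thus continue any legal play without breaking the assumption, whatever the replies. This forces the replies to be legal and $\varphi^{*}$ to hold.
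\end{proof}

\subsection{Complexity and Synthesis}

For the consequences we use standard facts about propositional LTL+P. Satisfiability is PSPACE-complete \cite{SC85}. Realizability is 2-EXPTIME-complete, and a finite-state realization can be built within that bound \cite{PR89,Rosner92}; past operators are covered by the exponential translation into automata \cite{LPZ85}. Both lower bounds hold without past operators. We do not count the cost of computing $\iota(\delta)$, which depends on the first-order theory of $\M$.

\begin{cor}\label{cor:complexity}
Fix $\M,s,\ell$, and let each data formula $\delta$ be given with $\iota(\delta)$. Then realizability is in 2-EXPTIME and satisfiability is in PSPACE. If $\ell\geq1$ and $|M|\geq2$, both problems are complete for these classes.
\end{cor}

\begin{proof}
The letters and their restrictions form a fixed finite table, so $\hat{\varphi}$ has size linear in $\varphi$. By $(\dagger)$ the infinite legal words are exactly the words of runs. Hence $\varphi$ is satisfiable iff $\varphi^{*}\wedge\opG(\Psi_{I}\wedge\Phi_{I}\wedge\Psi_{O}\wedge\Phi_{O})$ is. This and Theorem~\ref{thm:main} give the upper bounds.

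For the lower bounds put $e\coloneqq(x^{1}_{-0}=y^{1}_{-1})$ and $o\coloneqq(y^{1}_{-0}=y^{1}_{-1})$. From time $\ell$ on, the environment sets $e$ at will and the program sets $o$ at will. So a past-free propositional formula $\theta$ with one input and one output is realizable, or satisfiable, iff $\opX^{\ell}\theta(e,o)$ is. (To get a strategy from a program, fix the first $\ell$ inputs and prune to one child for each value of $e$.)

It remains to encode a past-free $\psi$ with inputs $e_{1},\dots,e_{k}$ and outputs $o_{1},\dots,o_{k}$, $k\geq1$, by such a $\theta$. Spread each step over a block with offsets $0,\dots,n-1$, where $n=3k+2$. Read $e_{j}$ from $e$ at offset $j$, and let $o$ spell $1\,1\,0^{k}\,o_{1}0\cdots o_{k}0$. Then $b\coloneqq o\wedge\opX o$ holds exactly at the starts of blocks. With $Z$ the offsets of the displayed zeros, the format is expressed by
\[
\chi\coloneqq b\wedge\opG\Bigl(b\to\Bigl(\opX^{n}b\wedge\bigwedge_{r\in Z}\opX^{r}\neg o\Bigr)\Bigr).
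\]
Obtain $\psi'$ from $\psi$ by recursively replacing $e_{j}$ with $\opX^{j}e$, $o_{j}$ with $\opX^{k+2j}o$, $\opX$ with $\opX^{n}$, and $\alpha\opU\beta$ with $(b\to\alpha)\opU(b\wedge\beta)$. Under $\chi$, induction shows that $\psi'$ holds at the start of block $t$ iff $\psi$ holds at time $t$. Take $\theta\coloneqq\chi\wedge\psi'$, which has polynomial size and is satisfiable iff $\psi$ is. A strategy for $\psi$ gives one for $\theta$, as each block carries all the $e_{j}$ before any $o_{j}$. For the converse, set the unread input bits to $0$.
\end{proof}

For synthesis assume, as in \cite{Asor26}, that $\M$ is \emph{effectively presented}: one can compute $\tp$, and can compute from $a$ and $p$ a witness $b$ in \eqref{eq:proj}. The proof of Theorem~\ref{thm:main} then turns a finite-state realization of $\hat{\varphi}$ into a computable program. It passes $\tp(m_{t},x_{t})$ to that machine, receives $\tau_{t}$, and outputs a $y_{t}$ with $(m_{t},x_{t},y_{t})\in\tau_{t}$.

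\section{The Two Corrections}\label{sec:corr}

Neither underlined conjunct can be omitted. Both examples use the three-variable form, and each refutes Theorem~10 of \cite{Asor26} as printed.

\subsection{Uniqueness of Outputs}

Omit the leading $\opG\Phi_{O}$, and let $\M$ have at least two $1$-types, as the countable atomless Boolean algebra does. Let the system make every $Q_{\tau}$ true at time $0$. Then $\Psi_{I}$ requires two input letters with different memory types at time $1$, and $\Phi_{I}$ forbids this. The assumption fails on every play, so the translation is realizable even when $\varphi$ is unsatisfiable.

This defect belongs to the encoding. When outputs always name exactly one type, as intended by the binary encoding in \cite[Section 5.1]{Asor26}, the added conjunct holds automatically.

\subsection{Initial Steps}

Omit $\opY^{\ell}\top$, and take $\M=(\mathbb{N},=)$ and $\varphi=(y=y)$. Since $\ell=1$, this data formula is false at time $0$, so $\varphi$ is unrealizable. But $\varphi^{*}=\bigvee_{\tau}Q_{\tau}$, so any strategy that replies legally is winning and the translation is realizable.

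One could instead change the semantics, letting the environment hand $m_{0}$ to the program and evaluating data formulas from time $0$. The same proof then gives Theorem~\ref{thm:main} without this conjunct.

\section{Related Work}

The ingredients of the proof are familiar. We list where they come from.
\begin{enumerate}
\item ocLTL: the logic, the translation apart from the two conjuncts, and the original statements of Theorem~\ref{thm:main} and Corollary~\ref{cor:complexity} are due to Asor \cite{Asor26}. Proposition~\ref{prop:proj} is a textbook property of isolated types, and replaces his extension proposition. Pruning selects the same kind of witnesses that his simulation selects step by step.
\item Constraint LTL: Demri and D'Souza \cite{DD07} abstract bounded windows of data into frames. Bhaskar and Praveen \cite{BP22} prove realizability 2-EXPTIME-complete over domains $(D,<,=)$ with the completion property, by combining frames with a deterministic parity automaton and transferring strategies. Their partial frames and frames correspond to our input and output letters, and the completion property to \eqref{eq:proj}.
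\item Boolean abstraction: Rodr\'iguez and S\'anchez \cite{RS23} treat theories with a decidable $\exists^{*}\forall^{*}$ fragment, without lookback. Their equirealizability argument is a simulation that appeals to memoryless determinacy.
\item Bisimulation: $(\dagger)$ says that taking types is a bisimulation, and it is well known that bisimilar games have the same winner \cite{AHKV98}. Klin and {\L}e{\l}yk \cite{KL19} solve orbit-finite parity games over equality and ordered atoms by passing to the quotient by orbits. Our pruning step proves the instance of this principle needed here, using the classical view of strategies as subtrees \cite[Section 20]{Kechris95}.
\item Falsified assumptions: that a system may satisfy an implication by defeating its premise is a known hazard in synthesis \cite{CHJ08}. Our first counterexample is an instance.
\end{enumerate}

\section{Conclusion}

With two conjuncts added, Asor's translation preserves realizability over every countable $\omega$-categorical structure, for all $s$ and $\ell$. Identity \eqref{eq:proj} matches the legal letters with the available data moves, and pruning turns a program into a propositional strategy. Effectiveness is needed only to compute the translation and to run the resulting program.

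\begin{thebibliography}{99}
\bibitem{AHKV98} R. Alur, T. A. Henzinger, O. Kupferman, and M. Y. Vardi. Alternating refinement relations. In \emph{CONCUR}, 1998.
\bibitem{Asor26} O. Asor. ocLTL: LTL realizability and synthesis modulo $\omega$-categorical structures. arXiv preprint, May 2026.
\bibitem{BP22} A. Bhaskar and M. Praveen. Realizability problem for constraint LTL. arXiv:2207.06708, 2022.
\bibitem{CHJ08} K. Chatterjee, T. A. Henzinger, and B. Jobstmann. Environment assumptions for synthesis. In \emph{CONCUR}, 2008. arXiv:0805.4167.
\bibitem{DD07} S. Demri and D. D'Souza. An automata-theoretic approach to constraint LTL. \emph{Information and Computation}, 205(3), 2007.
\bibitem{Hodges93} W. Hodges. \emph{Model Theory}. Cambridge University Press, 1993.
\bibitem{Kechris95} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{KL19} B. Klin and M. {\L}e{\l}yk. Scalar and vectorial $\mu$-calculus with atoms. \emph{Logical Methods in Computer Science}, 15(4), 2019. arXiv:1803.06752.
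\bibitem{LPZ85} O. Lichtenstein, A. Pnueli, and L. Zuck. The glory of the past. In \emph{Logics of Programs}, 1985.
\bibitem{PR89} A. Pnueli and R. Rosner. On the synthesis of a reactive module. In \emph{POPL}, 1989.
\bibitem{RS23} A. Rodr\'iguez and C. S\'anchez. Boolean abstractions for realizability modulo theories. In \emph{CAV}, 2023. Extended version: arXiv:2310.17292.
\bibitem{Rosner92} R. Rosner. \emph{Modular Synthesis of Reactive Systems}. PhD thesis, Weizmann Institute of Science, 1992.
\bibitem{SC85} A. P. Sistla and E. M. Clarke. The complexity of propositional linear temporal logics. \emph{Journal of the ACM}, 32(3), 1985.
\end{thebibliography}

\end{document}
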